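\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Readable Backup Placement and its Applications \\ to Matching under Node Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a backup placement every node of a network stores its data at a neighbor. Barenboim and Oren \cite{BO} compute one by a rule under which adjacent nodes never make the same selection. This keeps the load small, but it scatters the data of every dense neighborhood. We ask whether the data can be kept together instead. A placement is \emph{$k$-readable} if every node writes to at most $k$ neighbors, and every node can collect the data of \emph{all} its neighbors by reading at most $k$ nodes. We prove that every $n$-vertex graph with neighborhood independence $c$ and no isolated vertices has such a placement with $k=(2c)^{O(c)}\log^2 n$, whatever its degrees. Moreover, $k=n^{o(1)}$ suffices whenever $c=n^{o(1)}$. The placement is computed in deterministic polynomial time.

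As an application, consider a fixed graph with $c=O(1)$ whose nodes fail and recover. After polynomial preprocessing, a deterministic centralized algorithm maintains a maximal matching of the working nodes in $O(\log^2 n)$ worst-case time per event. With $O(\epsilon^{-4}\log^2 n)$ amortized time, the matching is also a $(1+\epsilon)$-approximate maximum matching. Algorithms for edge updates spend at least the degree of the node on such an event. In general graphs the problem requires $n^{1-o(1)}$ time per event under the OMv conjecture.
\end{abstract}

\section{Introduction}

{\bf Background:} The backup placement problem was introduced by Halld\'orsson, K\"ohler, Patt-Shamir and Rawitz \cite{HKPR}. Each vertex of a graph $G=(V,E)$ selects neighbors that will hold copies of its data. We denote the neighborhood of $v$ by $\Gamma(v)$, and the size of a largest independent subset of $S\subseteq V$ by $\alpha(S)$. The \emph{neighborhood independence} of $G$ is $\max_v\alpha(\Gamma(v))$. For graphs in which it is at most $c$, Barenboim and Oren \cite{BO} gave the one-round \emph{next-modulo} rule: each vertex selects the neighbor that follows it in the circular order of IDs. The vertices that select the same neighbor are independent, and so there are at most $c$ of them. From this rule they derived a matching approximation and algorithms for faulty networks. The rule was extended to several copies in \cite{OB}.

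These works measure the cost of storing the copies. We consider the cost of finding them. Suppose that a vertex needs the data of its whole neighborhood, say to take over for neighbors that failed, or to find a neighbor that is unmatched. In a clique, the next-modulo rule makes it visit $n-1$ locations, although two locations could hold everything. It is natural to ask whether few locations always suffice.

The formal problem is the following. A \emph{$k$-readable backup placement} assigns to each vertex $u$ a backup set $B(u)\subseteq\Gamma(u)$ and a read set $R(u)\subseteq V$, both of size at most $k$, such that
\[
B(u)\cap R(v)\neq\emptyset\qquad\text{for every ordered pair $(v,u)$ of adjacent vertices.}
\]
A vertex may now be selected by many neighbors, which is unavoidable when degrees are large. However, it is selected by at most $c$ members of any independent set. This holds because backups are placed at distance one, and it is the property that our applications use. Throughout, $G$ has $n$ vertices, none of them isolated, and $c\le n$ is a known bound on its neighborhood independence. Logarithms are to base $2$.

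{\bf Our Results:} We compute, in deterministic polynomial time, a $k$-readable placement with
\begin{equation}\label{eq:k}
k=\min\left\{(2c)^{O(c)}\log^2 n,\ \ 2^{O(\sqrt{\log n\,\log 2c})}\right\}
\end{equation}
(Theorem \ref{thm:main}). A single backup per vertex may force $\Omega(\sqrt n)$ reads already for $c=2$, and some graphs require $k\ge c/2$ (Lemma \ref{lem:limits}). We do not know whether $k$ can be bounded by a function of $c$ alone, or by a polynomial in $c$ and $\log n$.

We apply the placement to matching in a fixed network whose nodes fail and recover. After polynomial preprocessing, a central processor maintains a maximal matching of the working nodes in deterministic worst-case time $O(ck)$ per event (Theorem \ref{thm:mm}). In amortized time $O(ck/\epsilon^4)$ it also guarantees a $(1+\epsilon)$-approximation (Theorem \ref{thm:apx}). For constant $c$ and $\epsilon$, both bounds are $O(\log^2 n)$. Under the OMv conjecture \cite{HKNS}, general graphs require almost linear time. So does maintaining an ordinary backup placement of the working nodes, even for $c=2$ (Lemma \ref{lem:omv}). Thus one cannot obtain these bounds by keeping the next-modulo selections up to date.

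Earlier dynamic algorithms for this graph family handle edge updates. Barenboim and Maimon \cite{BM} maintain a maximal matching deterministically in $\tilde O(\sqrt n)$ time per update, for constant $c$. Milenkovi\'c and Solomon \cite{MS} maintain a $(1+\epsilon)$-approximation using a random sparsifier. In general graphs, maximal matching takes constant amortized time against an oblivious adversary \cite{Sol}, and $n^{1/2+o(1)}$ amortized time deterministically \cite{CKS}. For all these algorithms, one node fault amounts to as many as $n-1$ updates. The best bound per node fault that we can extract from earlier techniques is $O(\sqrt{cn})$. It uses the fact that the degrees in an independent set sum to at most $cn$ \cite{AS}. Hence the unmatched vertices of degree above $\sqrt{cn}$ fit in one short list, and the others can notify all their neighbors.

{\bf Graphs with bounded independence:} Readable placements are easy to find in the best-known members of this family. In a unit disk graph one uses the cells of a grid. In a graph of bounded diversity \cite{BEM}, such as a line graph, one uses the few cliques that cover the edges of each vertex. In general there are no such cliques. For example, join two cliques of size $n/2$ by a bipartite graph with $\Omega(n^{3/2})$ edges and no $4$-cycle. Here $c=2$, but every clique has more vertices than cross edges. So in every cover of the edges by cliques, some vertex lies in $\Omega(\sqrt n)$ of them. Our theorem gives a substitute. For constant $c$, the edges can always be covered by sets of independence at most $2c$, with each vertex in $O(\log^4 n)$ sets (Corollary \ref{cor:cover}).

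Intersecting read and write sets come from the regional matchings of Awerbuch and Peleg \cite{AP}. In general graphs they obtain sets of size $O(tn^{1/t})$ within distance $O(t)$. Writing at a larger distance, even a constant one, does not serve our purpose, since a ball of radius two in a line graph may contain $\Omega(n)$ independent vertices.

Our proof shows that if the neighborhoods cannot be served by few backups, then they can be merged into much larger sets that cannot be served either. Each merge exposes one more independent neighbor of a vertex, and so this cannot happen $c$ times. The merge is in the spirit of dependent random choice \cite{FS}. The closest structural result we know is the theorem of Tao and Vu on sum-avoiding sets in abelian groups \cite{TV}, whose proof also passes through boundedly many scales of size. We use no result from these two papers.

\section{Readable Backup Placement Algorithm}

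A \emph{request} is an ordered pair $(v,u)$ of adjacent vertices. We call $v$ its \emph{reader} and $u$ its \emph{writer}. It is \emph{served} once $B(u)\cap R(v)\ne\emptyset$. Given a set $F$ of requests, let $e(A,X)=|F\cap(A\times X)|$. We fix the parameters
\[
\eta=\frac1{8c^2},\qquad \beta=\frac{\eta^3}{64},\qquad L=\lfloor2\log n\rfloor+1,\qquad t=\left\lceil\sqrt{\frac{\log n}{\log 2c}}\,\right\rceil,
\]
\[
\theta_0=\frac1L\max\left\{\beta^{2c+1},\ \beta^{2t+1}n^{-3/t}\right\}.
\]
The algorithm is greedy. It repeatedly finds a vertex $x$, a set of readers and a set of writers, such that $x$ serves a noticeable fraction of the requests that involve them. The next lemma says that this is always possible.

\begin{lemma}\label{lem:rect}
Given a nonempty set $F$ of requests, one can find in polynomial time a vertex $x$, a nonempty set $A$ of readers of $F$, and a nonempty set $X\subseteq\Gamma(x)\cup\{x\}$ of writers of $F$, such that
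\[
e(A,X)\ \ge\ \frac{\theta_0}{4}\,\bigl(e(A,V)+e(V,X)\bigr).
\]
\end{lemma}

The readers in $A$ and the writers in $X$ select $x$, and then wait for the next phase. A last step handles the vertices that selected themselves. See Algorithm \ref{alg:bp}.

\begin{algorithm}[H]
\caption{Readable Backup Placement}\label{alg:bp}
\begin{algorithmic}[1]
\State $B(v)=R(v)=\emptyset$ for all $v\in V$
\While{some request is not served} \Comment{one phase}
  \State $F=$ the set of requests that are not served
  \While{$F\neq\emptyset$}
    \State find $x,A,X$ by Lemma \ref{lem:rect}
    \State add $x$ to $R(v)$ for all $v\in A$, and to $B(u)$ for all $u\in X$
    \State delete from $F$ every request whose reader is in $A$ or whose writer is in $X$
  \EndWhile
\EndWhile
\For{all $x$ with $x\in B(x)$, simultaneously}
  \State replace $x$ in $B(x)$ by a neighbor $x'$, and add $x'$ to every read set that contains $x$
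\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In a graph with neighborhood independence at most $c$ and no isolated vertices, Algorithm \ref{alg:bp} computes a $k$-readable backup placement in deterministic polynomial time, with $k$ as in \eqref{eq:k}.
\end{theorem}
\begin{proof}
In one phase a vertex belongs at most once to $A$ and at most once to $X$. So each of its two sets grows by at most one element. By Lemma \ref{lem:rect}, at least a $\theta_0/4$ fraction of the requests deleted in each iteration are served. Hence each phase serves this fraction of the unserved requests. There are fewer than $n^2$ requests, and so there are $O(\theta_0^{-1}\log n)$ phases. The last step keeps all requests served, ensures that $B(u)\subseteq\Gamma(u)$, and at most doubles the read sets. Since $1/\beta=2^{15}c^6$, we obtain \eqref{eq:k}. Every iteration serves a request of $F$, so Lemma \ref{lem:rect} is invoked fewer than $n^2$ times.
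\end{proof}

We turn to the proof of Lemma \ref{lem:rect}. Fix $F$, and let $W$ be the set of its writers. For $u\in W$ let $\pi(u)=e(V,\{u\})/|F|$. This is a probability measure on $W$, and $\pi(u)\ge n^{-2}$. For $x\in W$ let $N[x]=(\Gamma(x)\cup\{x\})\cap W$. Note that $\alpha(N[x])\le c$. A set is \emph{local} if it is contained in some $N[x]$.

A \emph{family} $\cF$ consists of finitely many probability measures $\mu_q$ on $W$, with positive weights $w_q$ that sum to $1$, such that the support $S_q$ of each $\mu_q$ satisfies $\alpha(S_q)\le c$. We use three notions.
\begin{itemize}
\item Let $\Phi_{\cF}(X)=\sum_q w_q\,\mu_q(X)^2$. The family is \emph{$\theta$-spread} if $\Phi_{\cF}(X)\le\theta\,\pi(X)$ for every local set $X$.
\item Let $\sigma_q=\min_{y\in S_q}\pi(y)/\mu_q(y)$, so that $\mu_q(X)\le\pi(X)/\sigma_q$ for all $X$. The \emph{width} of the family is $\min_q\sigma_q$. It lies between $n^{-2}$ and $1$.
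\item The family has \emph{order} $j\ge0$ if there are sets $Z(u)\subseteq W$ such that, for every $q$ and every $u\in S_q$,
\[
\alpha\bigl(N[u]\setminus Z(u)\bigr)\le j\qquad\text{and}\qquad \pi(Z(u))\le\frac{\sigma_q}{4c}.
\]
\end{itemize}
Informally, order $j$ means that the neighborhood independence drops to $j$ once we ignore sets that are much smaller than the members of the family. Every family has order $c$, with $Z(u)=\emptyset$. The next lemma is the merge step.

\begin{lemma}\label{lem:merge}
Let $\cF$ be a family of order $j\le c$.
\begin{enumerate}
\item[(a)] It holds that $j\ge1$.
\item[(b)] If $\cF$ is $\theta$-spread and $0<\theta\le\beta^3/L$, then there is a family $\cF'$ of order $j-1$ with $\Phi_{\cF'}(X)\le\beta^{-2}\,\Phi_{\cF}(X)$ for all $X\subseteq W$. Its width is at least $\beta^3/(\theta L)$ times the width of $\cF$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a dense core.} For each $q$ start with $T_q=S_q$. While some $u\in T_q$ has $\mu_q(T_q\cap N[u])<1/(2c)$, delete $N[u]$ from $T_q$. The vertices $u$ chosen in this way are independent, so there are at most $c$ deletions. At the end $\mu_q(T_q)>1/2$, and every $u\in T_q$ has $\mu_q(T_q\cap N[u])\ge1/(2c)$. Since $\mu_q(Z(u))\le1/(4c)$, we get
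\begin{equation}\label{eq:core}
\mu_q\bigl((T_q\cap N[u])\setminus Z(u)\bigr)\ge\frac1{4c}\qquad\text{for all }u\in T_q.
\end{equation}
In particular $N[u]\setminus Z(u)$ is nonempty, which proves (a).

\emph{Step 2: candidate backups.} Let
\[
C_q=\{x\in W:\ \mu_q(T_q\cap N[x])\ge\eta\}.
\]
This set contains $T_q$, and so $\pi(C_q)\ge\sigma_q/2$. Give each pair $(q,u)$ the weight $w_q\mu_q(u)$. Call the pair \emph{central} if $u\in T_q$ and $\pi(C_q\cap N[u])\ge\frac\eta2\pi(C_q)$. By double counting,
\[
\sum_{u\in T_q}\mu_q(u)\,\pi(C_q\cap N[u])=\sum_{x\in C_q}\pi(x)\,\mu_q(T_q\cap N[x])\ge\eta\,\pi(C_q).
\]
The pairs that are not central contribute at most $\frac\eta2\pi(C_q)$ to the left side. Hence, for each $q$, the vertices $u$ with $(q,u)$ central have $\mu_q$-measure at least $\eta/2$. So the central pairs have total weight at least $\eta/2$.

\emph{Step 3: reducing the independence.} Fix a vertex $u$ that appears in a central pair. Draw $q$ at random among the central pairs $(q,u)$, in proportion to their weights. Define
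\[
D(u)=\{x\in W:\ \Pr[x\in C_q]\ge\eta\},\qquad Z'(u)=Z(u)\cup D(u).
\]
We claim that
\begin{equation}\label{eq:drop}
\alpha\bigl(N[u]\setminus Z'(u)\bigr)\le j-1.
\end{equation}
Suppose that $x_1,\dots,x_j$ are independent vertices of $N[u]\setminus Z'(u)$. Since $x_i\notin D(u)$,
\[
\mathbb E\,\mu_q(T_q\cap N[x_i])\le\Pr[x_i\in C_q]+\eta<2\eta.
\]
So some central pair $(q,u)$ satisfies $\sum_i\mu_q(T_q\cap N[x_i])<2c\eta=1/(4c)$. By \eqref{eq:core}, there is a vertex $y\in N[u]\setminus Z(u)$ outside all the sets $N[x_i]$. Then $y,x_1,\dots,x_j$ are $j+1$ independent vertices of $N[u]\setminus Z(u)$. This contradicts the order of $\cF$, and proves \eqref{eq:drop}.

Call a central pair $(q,u)$ \emph{good} if $\pi(C_q)\ge\frac\eta2\pi(D(u))$. The set $D(u)$ is nonempty, as it contains $u$. The random variable $\pi(C_q\cap D(u))/\pi(D(u))$ lies in $[0,1]$ and has mean at least $\eta$. So it is at least $\eta/2$ with probability at least $\eta/2$. Therefore the good pairs have total weight at least $\eta^2/4$. Every good pair satisfies
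\begin{equation}\label{eq:zsize}
\pi(Z'(u))\le\frac{\sigma_q}{4c}+\frac2\eta\,\pi(C_q)\le\frac3\eta\,\pi(C_q).
\end{equation}

\emph{Step 4: merging the measures that share a candidate.} Let $s_q$ be the power of $2$ with $s_q/2<\pi(C_q)\le s_q$. It is one of the $L$ powers of $2$ in $[n^{-2},1]$. For every $x\in W$ and every such power $s$, let
\[
Q_{x,s}=\{q:\ x\in C_q,\ s_q=s\},\qquad a_{x,s}=\sum_{q\in Q_{x,s}}w_q,\qquad \kappa_{x,s}=\frac{\pi(x)}{s}.
\]
Define a measure $g_{x,s}$, supported in $N[x]$, by
\[
g_{x,s}(u)=\sum_{q\in Q_{x,s}:\ (q,u)\text{ good}}w_q\,\mu_q(u)\qquad\text{for }u\in N[x].
\]
For each $q$ we have
\begin{equation}\label{eq:kappa}
\sum_{(x,s):\ q\in Q_{x,s}}\kappa_{x,s}=\frac{\pi(C_q)}{s_q}\le1,
\qquad\text{and hence}\qquad \sum_{x,s}\kappa_{x,s}\,a_{x,s}\le1.
\end{equation}
A good pair $(q,u)$ is central, so $\pi(C_q\cap N[u])/s_q\ge\eta/4$. Summing over the good pairs gives
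\begin{equation}\label{eq:mass}
\sum_{x,s}\kappa_{x,s}\,g_{x,s}(W)\ge\frac{\eta^2}{4}\cdot\frac\eta4=4\beta.
\end{equation}
Also, by the Cauchy--Schwarz inequality, every $X\subseteq W$ satisfies
\begin{equation}\label{eq:cs}
g_{x,s}(X)^2\le a_{x,s}\sum_{q\in Q_{x,s}}w_q\,\mu_q(X)^2.
\end{equation}

\emph{Step 5: trimming.} Let $X_{x,s}=\{u:\ g_{x,s}(u)>(\theta/\beta)\,\pi(u)\}$. This set is local. By \eqref{eq:cs}, and since $\cF$ is $\theta$-spread,
\[
g_{x,s}(X_{x,s})^2\le a_{x,s}\,\theta\,\pi(X_{x,s})\le a_{x,s}\,\beta\,g_{x,s}(X_{x,s}).
\]
Thus $g_{x,s}(X_{x,s})\le\beta a_{x,s}$. Let $h_{x,s}$ be the restriction of $g_{x,s}$ to $W\setminus X_{x,s}$. By \eqref{eq:kappa}, replacing $g$ by $h$ decreases the sum in \eqref{eq:mass} by at most $\beta$. Now keep only the indices $(x,s)$ that satisfy both
\begin{equation}\label{eq:keep}
h_{x,s}(W)\ge\beta\,a_{x,s}\qquad\text{and}\qquad h_{x,s}(W)\ge\frac{\beta s}{L}.
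\end{equation}
The indices that violate the first condition contribute at most $\beta$ to the sum, by \eqref{eq:kappa}. Those that violate the second contribute at most $\sum_{x,s}\pi(x)\beta/L=\beta$. So the sum $m$ of $\kappa_{x,s}h_{x,s}(W)$ over the kept indices is at least $\beta$.

The family $\cF'$ consists of the measures $h_{x,s}/h_{x,s}(W)$ for the kept indices, with weights $\kappa_{x,s}h_{x,s}(W)/m$. Their supports are local, so this is indeed a family.

\emph{Step 6: the properties of $\cF'$.} By \eqref{eq:cs}, \eqref{eq:keep} and \eqref{eq:kappa}, for every $X$,
\[
\Phi_{\cF'}(X)=\frac1m\sum_{\text{kept }(x,s)}\kappa_{x,s}\frac{h_{x,s}(X)^2}{h_{x,s}(W)}
\le\frac1{\beta^2}\sum_{x,s}\kappa_{x,s}\sum_{q\in Q_{x,s}}w_q\,\mu_q(X)^2\le\frac{\Phi_{\cF}(X)}{\beta^2}.
\]
Next, fix a kept index $(x,s)$. Since $h_{x,s}(u)\le(\theta/\beta)\pi(u)$ for all $u$, the second condition in \eqref{eq:keep} gives
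\[
\sigma_{x,s}\ge\frac{\beta^2 s}{\theta L}\ge\frac s\beta.
\]
Let $u$ be in the support of $h_{x,s}$. Then there is a good pair $(q,u)$ with $s_q=s$. By \eqref{eq:zsize}, and since $12c\beta\le\eta$,
\[
\pi(Z'(u))\le\frac{3s}{\eta}\le\frac{s}{4c\beta}\le\frac{\sigma_{x,s}}{4c}.
\]
Together with \eqref{eq:drop}, this shows that $\cF'$ has order $j-1$. Finally, $s\ge\pi(C_q)\ge\sigma_q/2\ge\beta\sigma_q$. So $\sigma_{x,s}\ge\sigma_q\,\beta^3/(\theta L)$, which is the bound on the width.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rect}]
For a reader $v$ of $F$ let $F_v=\{u:(v,u)\in F\}$. Let $\cF_0$ consist of the uniform measures on the sets $F_v$, with weights $|F_v|/|F|$. Since $F_v\subseteq\Gamma(v)$, this is a family, and it has order $c$.

Suppose that $\cF_0$ is $\theta_0$-spread, and let $\theta_i=\theta_0\beta^{-2i}$. As long as $\theta_i\le\beta^3/L$, Lemma \ref{lem:merge} turns a $\theta_i$-spread family $\cF_i$ of order $c-i$ into a $\theta_{i+1}$-spread family $\cF_{i+1}$ of order $c-i-1$. There are two cases.
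\begin{itemize}
\item If $\theta_0=\beta^{2c+1}/L$, then $\theta_i\le\beta^3/L$ for all $i<c$. So $\cF_c$ has order $0$, contradicting Lemma \ref{lem:merge}(a).
\item Otherwise $\theta_i\le n^{-3/t}\beta^3/L$ for all $i<t$. Each of $t$ steps multiplies the width by at least $n^{3/t}$. So $\cF_t$ has width at least $n^{-2}\cdot n^3>1$, which is impossible.
\end{itemize}
Hence there are $x\in W$ and $X\subseteq N[x]$ with $\Phi_{\cF_0}(X)>\theta_0\pi(X)$. That is,
\begin{equation}\label{eq:found}
\sum_v\frac{|F_v\cap X|^2}{|F_v|}>\theta_0\,e(V,X).
\end{equation}
Let $A$ be the set of readers $v$ with $|F_v\cap X|\ge\frac{\theta_0}2|F_v|$. By definition, $e(A,X)\ge\frac{\theta_0}2e(A,V)$. In \eqref{eq:found}, the readers outside $A$ contribute at most $\frac{\theta_0}2e(V,X)$, and those in $A$ contribute at most $e(A,X)$. So $e(A,X)>\frac{\theta_0}2e(V,X)$, and in particular $A$ and $X$ are nonempty. Averaging the two bounds gives the required inequality.

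It remains to find $X$. The construction in Lemma \ref{lem:merge} is explicit, and it uses the spread condition only for the at most $nL$ sets $X_{x,s}$. We construct $\cF_1,\cF_2,\dots$ in turn, and test \eqref{eq:found} on each of these sets. A set $X$ that fails the test satisfies $\Phi_{\cF_i}(X)\le\beta^{-2i}\Phi_{\cF_0}(X)\le\theta_i\pi(X)$. So if all the sets of a step fail, the step is valid. By the above, some set passes the test within $c$ steps. Each family has at most $nL$ members. Up to a common factor, the pair weights $w_q\mu_q(u)$ are integers whose length grows by $O(\log n)$ bits per step. Thus the time is polynomial, also when $c$ is not constant.
\end{proof}

We note two consequences of Theorem \ref{thm:main}. In both, $k$ is as in \eqref{eq:k}.

\begin{corollary}\label{cor:cover}
The edges of $G$ can be covered by vertex sets $K$ with $\alpha(K)\le2c$, such that each vertex belongs to at most $2k^2$ sets.
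\end{corollary}
\begin{proof}
For $x,y\in V$ let $K_{x,y}=\{u: x\in B(u),\,y\in R(u)\}\cup\{v: y\in B(v),\,x\in R(v)\}$. This set is contained in $\Gamma(x)\cup\Gamma(y)$, and a vertex belongs to at most $2k^2$ such sets. An edge $\{u,v\}$ lies in $K_{x,y}$ for any $x\in B(u)\cap R(v)$ and $y\in B(v)\cap R(u)$.
\end{proof}

\begin{corollary}
In the synchronous distributed model with unbounded messages, an $O(k\log n)$-readable placement can be computed deterministically in $\log^{O(1)}n$ rounds.
\end{corollary}
\begin{proof}
Apply the network decomposition of \cite{RG} to $G^2$. In $\log^{O(1)}n$ rounds it partitions $V$ into clusters of polylogarithmic diameter, colored with $O(\log n)$ colors, such that clusters of the same color are at distance at least $3$. Each cluster collects the subgraph induced by its vertices and their neighbors, and runs Algorithm \ref{alg:bp} on it. A vertex takes the read set computed by its own cluster, and the union of all the backup sets computed for it. There is at most one such set per color.
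\end{proof}

The next lemma shows that neither the multiple backups nor the dependence on $c$ can be avoided.

\begin{lemma}\label{lem:limits}
(a) There are graphs with $c=2$ in which one backup per vertex forces a read set of size at least $\sqrt n/2-1$. (b) For every $c\ge2$, there are graphs with neighborhood independence $c$ in which every $k$-readable placement has $k\ge c/2$.
\end{lemma}
\begin{proof}
(a) Take the cells of a $\sqrt n\times\sqrt n$ board, and join two cells if they share a row or a column. By symmetry, assume that at least half of the cells have their backup in their own row. Some column contains at least $\sqrt n/2$ such cells, and their backups are distinct. A cell of this column must read all of these backups, except possibly its own.

(b) Take a $c$-regular graph of girth at least $5$. Some vertex $v$ is selected by at most $k$ vertices. Every other vertex is adjacent to at most one vertex of $\Gamma(v)$. So $R(v)$ serves at most $2k$ neighbors of $v$.
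\end{proof}

\section{Maximal Matching under Node Faults based on Backup Placement}

In this section and the next, the graph $G$ is fixed and may be preprocessed in polynomial time. There is a set $U$ of \emph{active} vertices, which is initially empty. An \emph{update} activates or deactivates one vertex, and it may depend on all earlier outputs. This is the vertex-switching model of Frigioni and Italiano \cite{FI}. A central processor (a word RAM) must store a matching $M$ of $G[U]$ explicitly. Its memory is not affected by the faults.

In the preprocessing we compute a $k$-readable placement and the adjacency matrix of $G$. For each vertex $x$, active or not, the processor keeps a list $P(x)$. To \emph{post} a vertex $u$ means to insert it into $P(x)$ for all $x\in B(u)$, and to \emph{unpost} it means to remove it from these lists. Only active unmatched vertices are posted. A vertex that needs a partner looks for one in the lists of its read set. See Algorithm \ref{alg:mm}.

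\begin{algorithm}[H]
\caption{Maximal Matching under Node Faults}\label{alg:mm}
\begin{algorithmic}[1]
\Procedure{Rematch}{$v$}
  \If{some list $P(x)$ with $x\in R(v)$ contains a neighbor $u$ of $v$}
    \State unpost $u$, and add $\{u,v\}$ to $M$
  \Else
    \State post $v$
  \EndIf
\EndProcedure
\Procedure{Activate}{$v$}
  \State \Call{Rematch}{$v$}
\EndProcedure
\Procedure{Deactivate}{$v$}
  \If{$\{u,v\}\in M$ for some $u$}
    \State remove $\{u,v\}$ from $M$, and call \Call{Rematch}{$u$}
  \Else
    \State unpost $v$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mm}
Let $G$ have neighborhood independence at most $c$, and let $k$ be as in \eqref{eq:k}. After polynomial preprocessing, Algorithm \ref{alg:mm} maintains a maximal matching of $G[U]$ in deterministic worst-case time $O(ck)$ per update. Each update removes at most one edge from $M$ and adds at most one.
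\end{theorem}
\begin{proof}
Consider a call \textsc{Rematch}$(v)$. If $v$ has a posted neighbor $u$, then $u\in P(x)$ for a vertex $x\in B(u)\cap R(v)$, and so $v$ gets matched. Hence $v$ is posted only if none of its neighbors is, and the posted vertices are always independent. After each update they are exactly the active unmatched vertices. So $M$ is maximal.

Each list $P(x)$ is an independent subset of $\Gamma(x)$, and thus has at most $c$ entries. An update scans or changes $O(k)$ lists, and calls \textsc{Rematch} at most once.
\end{proof}

The algorithm never learns whether a vertex has an active neighbor, only whether it has an unmatched one. We now show that this distinction is necessary, and that so is a restriction on the graph. The OMv conjecture implies the following, for every constant $\delta>0$ \cite{HKNS}. After polynomial preprocessing of an $N\times N$ Boolean matrix $Y$, no algorithm computes $N$ Boolean products $Ya$, given online, in total time $O(N^{3-\delta})$. The same holds for $N$ products $b^{T}Ya$. The reductions below are of the standard kind used in \cite{HKNS}.

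\begin{lemma}\label{lem:omv}
Under the OMv conjecture, polynomial preprocessing and amortized update time $O(n^{1-\delta})$ do not suffice to maintain either of the following:
\begin{enumerate}
\item[(a)] a maximal matching of $G[U]$, in general graphs;
\item[(b)] an active neighbor for every active vertex that has one, in graphs with $c=2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $G$ be the bipartite graph of $Y$, on its rows and columns. Activate exactly the supports of $b$ and $a$. The matching is nonempty if and only if $b^TYa=1$.

(b) Make the rows a clique and the columns a clique, so that $c\le2$. Activate the support of $a$ among the columns. Then activate and deactivate each row in turn. A row has an active neighbor if and only if its entry in $Ya$ is $1$.

In both cases $n\le2N$, and $N$ products take $O(N^2)$ updates.
\end{proof}

\section{Maximum Matching Approximation under Node Faults}

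We improve the approximation ratio from $2$ to $1+\epsilon$ by recomputing the matching periodically, as in Gupta and Peng \cite{GP}. As in \cite{MS}, the computation is done in a sparse subgraph. However, the subgraphs of \cite{BO} and \cite{MS} require every vertex to find active neighbors, which is the task of Lemma \ref{lem:omv}(b). We build a different subgraph from the readable placement.

Let $\nu$ denote the size of a maximum matching of $G[U]$. For $0<\epsilon\le1$, let $\gamma=\epsilon/8$ and $r=\lceil c/\gamma\rceil$. We go over the matched vertices $v$, and insert each into temporary lists $P'(x)$, for $x\in B(v)$. If some list then has $r$ entries, we declare them a \emph{group} and remove them from all the temporary lists. This removes $v$, and so all the lists again have fewer than $r$ entries. At the end, the active vertices that belong to no group are called \emph{loose}. The graph $H$ consists of the edges of $G[U]$ that lie inside a group or have a loose endpoint.

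\begin{lemma}\label{lem:sparse}
Given the maximal matching $M$ and the lists $P(x)$, the edges of $H$ can be listed in time $O(|M|\,kr)$. The graph $H$ has a matching of size at least $(1-\gamma)\nu$.
\end{lemma}
\begin{proof}
Forming the groups and testing all pairs inside them takes $O(|M|\,kr)$ time. Unmatched vertices are loose and $M$ is maximal, so every edge with a loose endpoint joins a matched vertex $v$ to a loose vertex $u$. Then $u\in P(x)\cup P'(x)$ for some $x\in R(v)$. Thus all these edges are found by scanning at most $k(c+r)\le2kr$ entries for each matched vertex.

Take a maximum matching of $G[U]$, and keep its edges that have a loose endpoint. The endpoints of the other edges all belong to groups. Match them greedily inside each group. A group is contained in some $\Gamma(x)$, so at most $c$ of these vertices remain unmatched in it. There are at most $2|M|/r$ groups. Hence the matching loses at most $c|M|/r\le\gamma\nu$ edges.
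\end{proof}

\begin{theorem}\label{thm:apx}
In the setting of Theorem \ref{thm:mm}, for every $0<\epsilon\le1$, a matching of $G[U]$ that is both maximal and a $(1+\epsilon)$-approximate maximum matching can be maintained in deterministic amortized time $O(ck/\epsilon^4)$ per update.
\end{theorem}
\begin{proof}
We run Algorithm \ref{alg:mm}, and from time to time perform a \emph{rebuild}. A rebuild constructs $H$ and applies the deterministic algorithm of Duan and Pettie \cite{DP}. This finds a matching $M'$ of $H$, of size at least $1-\gamma$ times the maximum, in time $O(|E(H)|\gamma^{-1}\log\gamma^{-1})$. We unpost the posted vertices that $M'$ covers, and replace $M$ by $M'$. Then we call \textsc{Rematch} on every vertex that was matched before and is not covered by $M'$. As in Theorem \ref{thm:mm}, the result is maximal. By Lemma \ref{lem:sparse}, its size $m_0$ is at least $(1-2\gamma)\nu$. A rebuild that starts from a matching $M$ takes time $O((|M|+1)\,ck/\gamma^3)$.

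The next rebuild is performed at the end of the $(\lfloor\gamma m_0\rfloor+1)$-th subsequent update. (At the start, $m_0=\nu=0$.) An update changes each of $|M|$ and $\nu$ by at most $1$. So until that rebuild $|M|\ge(1-\gamma)m_0$, and
\[
\nu\le\frac{m_0}{1-2\gamma}+\gamma m_0\le(1+4\gamma)\,m_0\le\frac{1+4\gamma}{1-\gamma}\,|M|\le(1+\epsilon)|M|.
\]
The next rebuild starts from a matching of size at most $2m_0+1$. Its cost is shared by at least $\max\{1,\gamma m_0\}$ updates, which gives $O(ck/\gamma^4)$ time per update.
\end{proof}

\end{document}
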